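# Nearly Linear Time Algorithms for Approximating the Nearest Polynomial with a Root on a Fixed Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Hitz and Kaltofen showed that the nearest polynomial in the Euclidean norm with a root on a piecewise rational curve can be computed in polynomial time. For every fixed such curve, degree $n$, coefficients of $\tau$ bits and absolute error $2^{-L}$, we solve this problem deterministically in $\tilde O(n(\tau+L))$ bit operations, for real and for complex coefficients. Up to logarithmic factors, this is the size of the input and output. No condition number enters the bound.

For the $l^p$-norm, with $p\ge1$ a fixed rational or $\infty$, we give a polynomial time algorithm. We also give a randomized algorithm that is nearly linear in $n$ and may lose an additional factor $1+\epsilon$. The latter rests on a sparsification theorem for $p>1$: for equal weights, $\epsilon^{-2}\log^{O(1)}n$ reweighted coefficients reproduce the real stability radius of every polynomial and every domain within a factor $1\pm O(\epsilon)$. The algorithms allow weights of $\tau$ bits, provided the two lowest and two highest coefficients may be perturbed. A variant keeps the polynomial monic.

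## 1 Introduction

The radius of stability of a polynomial is its distance to the polynomials with a root on the boundary of the stability domain. For a prescribed root $\alpha$, the distance is given by formulas of Qiu and Davison [14], Tsypkin and Polyak [18], Karmarkar and Lakshman [7], and Stetter [17]. The expensive part is the global minimization over $\alpha$. Hitz and Kaltofen [5] carry it out in polynomial time for the Euclidean norm, by solving for the stationary points along the boundary. They left the $l^\infty$-norm open. It was treated for real roots in [6], and for real polynomials and piecewise rational boundaries by Sekigawa [16]. For complex polynomials see also [9].

These methods solve algebraic equations whose degree grows at least linearly with $n$. The same holds for level set iterations [2, 4], which solve eigenvalue problems, and for recent certified methods for the related $L_\infty$-norm problem [15]. Isolating the roots of one such equation with $\tau$-bit coefficients takes $\tilde O(n^2\tau)$ bit operations by Pan's method [13]. Isolating them and refining them to $L$ bits takes $\tilde O(n^3+n^2\tau+nL)$ in [11]. Moroz [12] isolates roots in nearly linear time if they are well conditioned, but stationary points need not be. We know of no earlier worst-case bound for the problem of [5] that is subquadratic in $n$.

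Fix the curve and the exponent $p$, and let $m=\tau+L+\lceil\log_2(n+1)\rceil$. Each coefficient carries a weight, which may be zero except for the two lowest and the two highest coefficients. We prove the following bounds for absolute error $2^{-L}$.

| Norm | Coefficients | Bit operations | Theorem |
|---|---|---|---|
| $p=2$ | real or complex | $\tilde O(nm)$ | 2, 3 |
| $1<p\le\infty$ | complex | $\tilde O((n+m)m)$ | 2 |
| $1<p\le\infty$, imaginary axis | real | $n\,m^{O(1)}$ | 4 |
| $1\le p\le\infty$, $R$ nonzero weights | real or complex | $n\,(Rm)^{O(1)}$ | 4 |
| $1\le p\le\infty$, additional factor $1+\epsilon$ | real or complex | $n\,(m/\epsilon)^{O(1)}$, randomized | 6 |

The first line improves the main result of [5] from polynomial to essentially optimal time. The fourth line extends polynomial time to every rational $p$. The last line includes the Schur stability radius of a real interval polynomial, where Kharitonov's four test polynomials do not suffice.

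Two ideas are involved. The first is that stationary points never have to be located: an approximate factorization with small backward error already yields the minimum value, however the roots cluster. We apply this on short pieces of the curve. The use of about $n/m$ approximants of degree about $m$, and the device of adding a small leading term before factoring, are taken from Moroz [12].

The second idea is that most coefficients can be frozen if the others are reweighted. The closest earlier result is due to Maalouf, Tukan, Price, Kane and Feldman [10]. They construct samples of polylogarithmic size for sums $\sum_k\sin^2(2\pi kc/N)$, computing the sampling probabilities in quadratic time. We need a single sample that works for arbitrary phases, moduli and weights, and we need it in nearly linear time. Our proof uses sensitivity sampling [8], the classical logarithmic bound on sets of integers with distinct subset sums, and the idea of estimating importance from uniform samples, which appears for matrices in [3].

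Section 3 contains the minimization method. Sections 4 and 5 apply it to complex and real coefficients. Section 6 treats other norms, sparsification, and the monic normalization used in [5].

## 2 Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Let $p\in[1,\infty]$ be rational or infinite, and let $1/p+1/q=1$. If $q$ is finite, we write $q=\mu/\nu$ with positive integers $\mu,\nu$. The imaginary unit is $\mathbf i$, and $0^0=1$.

The *locus* $\Gamma\subset\mathbb C\cup\{\infty\}$ is a nonempty finite union of arcs $\gamma([0,1])$, where each $\gamma$ is a rational function with algebraic coefficients. Single points are allowed. The coordinate axes and the unit circle are examples. Both $\Gamma$ and $p$ are fixed, and all implied constants may depend on them. The notation $\tilde O$ suppresses logarithmic factors.

The input is a polynomial $f=\sum_{k=0}^na_kz^k\in\mathbb F[z]$ with $n\ge3$, and weights $w_0,\dots,w_n\ge0$. The weights and the real and imaginary parts of the $a_k$ have at most $\tau$ bits on either side of the binary point. Except in Section 6.4, we assume
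$$w_0,\ w_1,\ w_{n-1},\ w_n>0 .$$

A *perturbation* is a polynomial $\delta=\sum_{k=0}^n\delta_kz^k\in\mathbb F[z]$ with $\delta_k=0$ whenever $w_k=0$. Its norm $\|\delta\|$ is the $l^p$-norm of $(\delta_k/w_k)_{w_k>0}$. It is *admissible* if $f-\delta$ has a root on $\Gamma$, where a root at $\infty$ means that the coefficient of $z^n$ vanishes. Let $\rho$ be the least norm of an admissible perturbation. If $\Gamma$ bounds a domain containing all roots of $f$, then $\rho$ is the radius of stability [5, Theorem 1 and Section 6.3].

**Problem 1** *Given $f$, the weights and $L\ge1$, compute within $2^{-L}$ the coefficients of an admissible perturbation $\delta$ with $\|\delta\|\le\rho+2^{-L}$.*

We say that the problem is solved *with factor $1+\epsilon$* if $\|\delta\|\le(1+\epsilon)\rho+2^{-L}$ instead.

We call an arc *normal* if

1. $|\gamma|\le1$ on $[0,1]$;
2. $\Im\gamma$ vanishes either identically (a *real arc*) or nowhere in $(0,1)$;
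3. $\gamma$ vanishes either identically or nowhere in $(0,1]$.

It suffices to treat normal arcs. Indeed, cut each arc at the isolated parameters where $|\gamma|=1$, $\Im\gamma=0$ or $\gamma\in\{0,\infty\}$. Halve the pieces, and reparametrize each half so that it starts at the original cut or end point. On a piece with $|\gamma|\ge1$, replace $\gamma$ by $1/\gamma$ and $f$ by $z^nf(1/z)$, and reverse the weights. We also list every real end point of a non-real arc as a constant real arc. The resulting list of arcs depends only on $\Gamma$.

We write $|P|_1$ for the sum of the absolute values of the coefficients of $P$. Besides fast arithmetic, we use three published results.

**Fact 1** (Moroz [12, Theorem 2]) *Let $\deg P\le d$ and $|P|_1\le2^b$. The values of $P$ at $M$ points of the closed unit disc can be computed within $2^{-b}$ in $\tilde O((d+M)b)$ bit operations.*

Here the coefficients and the points are needed to $O(b+\log d)$ bits only.

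**Fact 2** (Pan [13, Theorem 2.1.1], scaled as in [12, Remark 8]) *Let $P$ have degree $d\le b$, coefficients of $O(b)$ bits, leading coefficient $c$, and roots of modulus at most $2^{O(b/d)}$. Numbers $z_1,\dots,z_d$ with $|P-c\prod_j(x-z_j)|_1\le2^{-b}$ can be computed in $\tilde O(db)$ bit operations.*

**Fact 3** (see [1]) *In a fixed number of real variables, $s$ polynomials of degree at most $d$ realize $(sd+1)^{O(1)}$ sign patterns. For rational coefficients, these patterns can be listed, and first-order sentences can be decided, in time polynomial in the degree and the input length.*

## 3 The Minimum of a Quotient on an Arc

We begin with the case in which the degree does not exceed the precision. Multiple and clustered stationary points are permitted.

**Lemma 1** *Let $1\le d\le b$. Let $P,Q\in\mathbb R[x]$ have degree at most $d$ and dyadic coefficients of $O(b)$ bits, with $Q\ge2^{-b}$ on $[-1,1]$. In $\tilde O(db)$ bit operations one can find a point of $[-1,1]$ at which $P/Q$ is within $2^{-b}$ of its minimum, and compute the value there within $2^{-b}$.*

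PROOF: Put $E=P'Q-PQ'$ and $\eta=2^{-4d-3b-5}$. Since $\deg E<2d$, Fujiwara's bound shows that the roots of $E+\eta x^{4d}$ have modulus at most
$$2\max_{j<2d}|E_j/\eta|^{1/(4d-j)}\le2^{O(b/d)} .$$
Fact 2, used with a constant multiple of $b$, gives $\tilde E=\eta\prod_{j=1}^{4d}(x-z_j)$ with $|E-\tilde E|\le2\eta$ on $[-1,1]$. As candidates we take $\pm1$ and, for each $j$, the point of $[-1,1]$ closest to $z_j$.

Suppose the minimum is attained at an interior point $x_0$. Then $E(x_0)=0$, so $|\tilde E(x_0)|\le2\eta$. Let $x_1$ be the candidate belonging to the $z_j$ nearest to $x_0$. Projection onto an interval does not increase distances, so $|x_1-x_0|\le|z_j-x_0|$ for all $j$. For $x$ between $x_0$ and $x_1$ we obtain $|x-z_j|\le2|x_0-z_j|$ for all $j$, and hence
$$|E(x)|\le2^{4d}|\tilde E(x_0)|+2\eta\le2^{4d+2}\eta .$$
As $(P/Q)'=E/Q^2$, the values of $P/Q$ at $x_0$ and $x_1$ differ by at most $2\cdot2^{2b}\cdot2^{4d+2}\eta=2^{-b-2}$.

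By Fact 1 we can evaluate $P/Q$ at all candidates within $2^{-b-2}$. We return the candidate with the smallest computed value. □

Now let $\Phi:[0,1]\to\mathbb R$ be a function depending on the input. We call it *tame* if the following conditions hold, with $h_0>0$ and the implied constants independent of the input.

- **(T1)** $\Phi$ is holomorphic on the $h_0$-neighborhood of $[0,1]$, and $|\Phi|\le2^{O(m+nh)}$ at distance $h$ from $[0,1]$.
- **(T2)** For a power of two $M=O(n+m)$ and $b=O(m)$, the values $\Phi\big(\frac{2j-1}{2M}\big)$, $1\le j\le M$, can be computed within $2^{-b}$ in $\tilde O((n+M)m)$ bit operations.

By Cauchy's estimate with $h$ of order $1/n$, a tame function has derivative at most $2^{O(m)}$ in modulus on $[0,1]$.

Condition (T1) will always be checked in the same way. A fixed function that is holomorphic near $[0,1]$ and bounded by $1$ on $[0,1]$ is bounded by $1+O(h)$ at distance $h$. Hence (T1) holds for any polynomial $P$ in finitely many such functions, provided $\deg P=O(n)$ and $|P|_1\le2^{O(m)}$. For a normal arc this applies to $\gamma$ and to $\bar\gamma$, the rational function with the conjugate coefficients.

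Fix a power of two $K=\Theta(1+n/m)$ with $K\ge3/h_0$. For $1\le i\le K$, put $t_i(x)=(2i-1+x)/(2K)$.

**Lemma 2** *Let $\Phi$ be tame and $b=O(m)$. In $\tilde O((n+m)m)$ bit operations one can compute real polynomials $P_1,\dots,P_K$ of degree $O(m)$, with dyadic coefficients of $O(m)$ bits, such that $|P_i-\Phi\circ t_i|\le2^{-b}$ on $[-1,1]$.*

PROOF: By (T1), $\Phi\circ t_i$ is bounded by some $B=2^{O(m)}$ on the disc $|x|\le5$. Interpolate it at $x_j=(2j-1-d)/d$, $1\le j\le d$, where $d$ is a power of two. Hermite's remainder integral over $|x|=5$ bounds the error on $[-1,1]$ by $\frac54B(2/4)^d$. Thus $d=O(m)$ suffices.

The points $t_i(x_j)$ form the grid of (T2) with $M=Kd$. If $\Phi_j$ is the value at $x_j$, the interpolant is
$$\frac{(d/2)^{d-1}}{(d-1)!}\sum_{j=1}^d(-1)^{d-j}\binom{d-1}{j-1}\Phi_j\prod_{l\ne j}(x-x_l). \tag{1}$$
Errors in the $\Phi_j$ are magnified by $2^{O(d)}$, so $O(m)$ bits of each value suffice. A product tree computes the sum exactly, with numbers of $O(m+d\log d)$ bits, in $\tilde O(d(m+d))$ bit operations. We then multiply by the constant factor and round. □

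To minimize a quotient $N/D$ of tame functions, we proceed as follows.

**Algorithm Q:**

Q1: Evaluate $N$ and $D$ on an equally spaced grid of $O(n+m)$ points.

Q2: On each of the $K$ subintervals, interpolate $N$ and $D$ by (1), and apply Lemma 1 to the interpolants.

Q3: Return the best of the $K$ points, rounded to $O(m)$ bits, with its value.

**Theorem 1** *Let $N$ and $D$ be tame, let $D\ge2^{-O(m)}$ on $[0,1]$, and let $b=O(m)$. In $\tilde O((n+m)m)$ bit operations one can find $t\in[0,1]$ with $O(m)$ bits at which $N/D$ is within $2^{-b}$ of its minimum, and compute the value there within $2^{-b}$. If moreover $N$ and $D$ are polynomials of degree $O(n)$ in $\gamma$ and $\bar\gamma$ for a fixed normal arc, then $\tilde O(nm)$ bit operations suffice.*

PROOF: Because $|N|$ and $1/D$ are at most $2^{O(m)}$, a working precision of $O(m)$ bits makes the errors in Algorithm Q sum to less than $2^{-b}$. The calls to Lemma 1 cost $\tilde O(Km^2)$ in total. This proves the first bound, and the second one if $m\le n$.

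Let $m>n$. Write $\gamma=A/B$ with polynomials $A$ and $B$, where $B$ is real and positive on $[0,1]$. For some $e=O(n)$, both $B^eN$ and $B^eD$ are polynomials in $t$ of degree less than a power of two $d=O(n)$. The factor $B^e$ lies between $2^{-O(m)}$ and $2^{O(m)}$ on $[0,1]$. Interpolate these two polynomials by (1) on the whole interval. There is no truncation error, and the cost is $\tilde O(nm)$. One call to Lemma 1 finishes within the same bound. □

## 4 The Nearest Polynomial – Complex Coefficients

Let $\mathbb F=\mathbb C$ and $p>1$, and put $W_q(z)=\sum_kw_k^qz^k$. By Hölder's inequality (compare [5, 17]), the least norm of a perturbation with $\delta(\alpha)=f(\alpha)$ is
$$r(\alpha)=\frac{|f(\alpha)|}{W_q(|\alpha|^q)^{1/q}} . \tag{2}$$
It is attained by
$$\delta_k=\frac{f(\alpha)\,w_k^q\,\beta^k}{W_q(|\alpha|^q)},\qquad\beta=|\alpha|^q/\alpha, \tag{3}$$
with $\beta=0$ for $\alpha=0$. Thus $\rho$ is the minimum of $r$ over the normal arcs.

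**Theorem 2** *For $\mathbb F=\mathbb C$, a fixed locus, and fixed $p\in(1,\infty]$, Problem 1 can be solved deterministically in $\tilde O((n+m)m)$ bit operations. For $p=2$, it can be solved in $\tilde O(nm)$ bit operations.*

PROOF: On a normal arc with $\gamma\not\equiv0$ we have $\gamma\bar\gamma=t^{2j}u(t)$, where $j\ge0$ and $u$ is rational and positive on $[0,1]$. Replace $t$ by $t^\nu$. The arc remains normal, and
$$\sigma(t)=|\gamma(t)|^q=t^{\mu j}u(t^\nu)^{q/2}$$
is now holomorphic near $[0,1]$, with $0\le\sigma\le1$ on $[0,1]$. If $\gamma\equiv0$, put $\sigma=0$. By (2), $r(\gamma)^{2\mu}=N/D$ with
$$N=\big(f(\gamma)\bar f(\bar\gamma)\big)^\mu,\qquad D=W_q(\sigma)^{2\nu}\ge w_0^{2\mu}.$$
Both functions satisfy (T1). They satisfy (T2) by Fact 1, applied to $f$ and $W_q$. For $p=2$ they are polynomials of degree $O(n)$ in $\gamma$ and $\bar\gamma$.

Apply Theorem 1 to every arc with $b=2\mu(L+1)$, and keep the point $\alpha=\gamma(t)$ with the smallest computed value. Then $r(\alpha)^{2\mu}\le\rho^{2\mu}+3\cdot2^{-b}$, so $r(\alpha)\le\rho+2^{-L}$.

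Since $t$ has $O(m)$ bits, either $\alpha=0$ or $|\alpha|\ge2^{-O(m)}$. Also $|\beta|\le1$. Hence (3) can be evaluated by $O(n)$ operations at precision $O(m)$. □

## 5 The Nearest Polynomial – Real Coefficients

Let $\mathbb F=\mathbb R$. On a real arc the perturbation (3) is real, and Section 4 applies unchanged. A non-real root imposes two real conditions, which become dependent as the root approaches the real axis. We remove this degeneracy by a divided difference. Put
$$\mathbf e_k(\alpha)=\left(\frac{\alpha^k+\bar\alpha^k}{2},\ \frac{\alpha^k-\bar\alpha^k}{\alpha-\bar\alpha}\right)^{tr},\qquad\mathbf v(\alpha)=\sum_ka_k\mathbf e_k(\alpha).$$
The entries of $\mathbf e_k$ are polynomials in $\alpha,\bar\alpha$ of degree at most $n$, with $|\cdot|_1\le n$. Moreover $\mathbf e_0=(1,0)^{tr}$ and $\mathbf e_1=(\Re\alpha,1)^{tr}$.

On a non-real arc, let $r(\alpha)$ be the least norm of a perturbation with
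$$\sum_k\delta_k\mathbf e_k(\alpha)=\mathbf v(\alpha). \tag{4}$$
For non-real $\alpha$, equation (4) says that $\alpha$ is a root of $f-\delta$. At a real end point it says that $\alpha$ is at least a double root. Those end points are also listed as real arcs, so $\rho$ is again the minimum of $r$ over all normal arcs.

**Theorem 3** *For $\mathbb F=\mathbb R$, a fixed locus, and $p=2$, Problem 1 can be solved deterministically in $\tilde O(nm)$ bit operations.*

PROOF: Only non-real arcs remain. Let $\mathbf G=\sum_kw_k^2\mathbf e_k\mathbf e_k^{tr}$. The Cauchy–Binet formula gives $\det\mathbf G\ge w_0^2w_1^2\ge2^{-4\tau}$. The solution of (4) of least norm is
$$\delta_k=w_k^2\,\mathbf e_k^{tr}\mathbf G^{-1}\mathbf v . \tag{5}$$
Thus $r^2=N/D$, where $N=\mathbf v^{tr}\operatorname{adj}(\mathbf G)\mathbf v$ and $D=\det\mathbf G$. These are polynomials in $\alpha,\bar\alpha$ of degree at most $4n$, with $|\cdot|_1\le2^{O(m)}$. This gives (T1).

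For (T2), put $y=\Im\alpha$, $A=W_2(|\alpha|^2)$ and $B=W_2(\alpha^2)$. Then
$$G_{11}=\frac{A+\Re B}{2},\qquad G_{12}=\frac{\Im B}{2y},\qquad G_{22}=\frac{A-\Re B}{2y^2},$$
and $\mathbf v=(\Re f(\alpha),\ \Im f(\alpha)/y)^{tr}$. Fact 1 supplies $A$, $B$ and $f(\alpha)$ at all grid points. The fixed rational function $y(t)$ has no zero in $(0,1)$, and the grid stays $1/(2M)$ away from $0$ and $1$. Hence $|y|\ge(2M)^{-O(1)}$ on the grid, and the divisions lose only $O(\log M)$ bits.

Theorem 1 now gives a point $\alpha$ with $r(\alpha)\le\rho+2^{-L}$, as in Section 4. At this point the second entries $s_k$ of the $\mathbf e_k$ follow from $s_0=0$ and $s_{k+1}=\bar\alpha s_k+\alpha^k$. Since $|\alpha|\le1$, we can evaluate (5) by $O(n)$ operations at precision $O(m)$. □

**Remarks:**

- The input has $\Theta(n\tau)$ bits, and the output has $n+1$ entries with $L$ fractional bits. The Euclidean bounds match these sizes up to logarithmic factors.
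- The error is absolute. If $\rho>0$, repeated doubling of the precision gives $\rho$ with relative error $2^{-L}$. The bounds then hold with $L+\max(0,\log(1/\rho))$ in place of $L$.

## 6 Extensions and Generalizations

### 6.1 Other Norms

For $\mathbb F=\mathbb R$ and arbitrary $p$, duality turns (4) into
$$r(\alpha)=\max_{\theta\in\Theta}\frac{|\theta\cdot\mathbf v(\alpha)|}{H(\alpha,\theta)},\qquad H(\alpha,\theta)=\big\|\big(w_k\,\theta\cdot\mathbf e_k(\alpha)\big)_k\big\|_q \tag{6}$$
(compare [14]). Indeed, $H$ is the support function of the convex set $\{\sum_k\delta_k\mathbf e_k:\|\delta\|\le1\}$. On a non-real arc, $\Theta$ is the unit circle of $\mathbb R^2$. On a real arc only the first equation of (4) is imposed, and $\Theta=\{(1,0)\}$.

The terms $k=0,1$ show that
$$H\ge2^{-\tau}\max\big(|\theta_1|,\,|\theta_1\Re\alpha+\theta_2|\big)\ge2^{-\tau}/3 . \tag{7}$$
Consequently $r\circ\gamma$ is bounded by $2^{O(m)}$ and has Lipschitz constant $2^{O(m)}$.

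For $\mathbb F=\mathbb C$, the only case not covered by Theorem 2 is $p=1$. There $r(\alpha)=|f(\alpha)|/\max_kw_k|\alpha|^k$, and the same two bounds hold.

Once a good root is known, a perturbation is inexpensive to find.

**Lemma 3** *Let $\alpha=\gamma(t)$ lie on a normal arc, where $t$ has $O(m)$ bits, and let $b=O(m)$. In $\tilde O(nm^2)$ bit operations one can compute, within $2^{-b}$, a perturbation with $\delta(\alpha)=f(\alpha)$ and $\|\delta\|\le r(\alpha)+2^{-b}$.*

PROOF: See Appendix 8.1. □

**Theorem 4** *For either field, a fixed locus, and fixed $p\in[1,\infty]$, Problem 1 can be solved deterministically in $n(Rm)^{O(1)}$ bit operations, where $R\le n+1$ is the number of nonzero weights. If $p>1$ and $\Gamma$ is the imaginary axis together with $\infty$, then $n\,m^{O(1)}$ bit operations suffice.*

PROOF: See Appendix 8.2. □

### 6.2 Perturbing Few Coefficients

Theorem 4 is nearly linear in $n$ when $R$ is small. We show that $R$ can be made small at the price of a factor $1+\epsilon$. For $q<\infty$ and $\alpha,\omega\in\mathbb C$, put
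$$T_w(\alpha,\omega)=\sum_{k=0}^nw_k^q\,|\Im(\omega\alpha^k)|^q .$$

**Theorem 5** *Fix a rational $q\in[1,\infty)$, and let $0<\epsilon<1/2$. Let $\kappa\le2\tau$ be the number of intervals $[2^j,2^{j+1})$ that contain a weight. There are weights $w'$ of $O(m)$ bits, equal to $w$ at the indices $0,1,n-1,n$, of which only*
$$O\big(\kappa\,\epsilon^{-2}\log^{2q+4}n\big)$$
*are nonzero, such that*
$$(1-\epsilon)T_w(\alpha,\omega)\le T_{w'}(\alpha,\omega)\le(1+\epsilon)T_w(\alpha,\omega)\quad\text{for all }\alpha,\omega\in\mathbb C. \tag{8}$$
*A randomized algorithm finds such weights with probability at least $1-1/n$ in $n(m/\epsilon)^{O(1)}$ bit operations.*

PROOF: See Appendix 8.3. □

The reason for the theorem is that additive relations among the exponents limit the influence of most terms.

**Example 1** *We have $7=5+4-2$, and the signs on the right sum to $1$. Hence $\psi+7\phi=(\psi+5\phi)+(\psi+4\phi)-(\psi+2\phi)$. Since $|\sin|$ is subadditive, for all $\omega$ and all $|\alpha|\le1$,*
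$$|\Im(\omega\alpha^7)|\le|\Im(\omega\alpha^5)|+|\Im(\omega\alpha^4)|+|\Im(\omega\alpha^2)| .$$

**Remarks:**

- For real perturbations, $T_w(\alpha,\cdot)^{1/q}$ is the support function of the value set $\{\delta(\alpha):\|\delta\|\le1\}$. By (8), the radius $\rho'$ for the weights $w'$ satisfies
$$(1+\epsilon)^{-1/q}\rho\le\rho'\le(1-\epsilon)^{-1/q}\rho .$$
This holds for every $f$ and every locus simultaneously, because $w'$ depends on neither.
- For interval polynomials with equal widths ($q=1$, $\kappa=1$), the number of coefficients that remain uncertain is $O(\epsilon^{-2}\log^6n)$.

### 6.3 An Approximation Scheme

**Theorem 6** *For either field, a fixed locus, fixed $p\in[1,\infty]$, and $0<\epsilon<1$, Problem 1 can be solved with factor $1+\epsilon$ in $n(m/\epsilon)^{O(1)}$ bit operations, with probability at least $1-1/n$. The algorithm is deterministic if $\mathbb F=\mathbb C$ or $p=1$.*

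PROOF: See Appendix 8.4. □

### 6.4 Keeping the Leading Coefficient Fixed

The problem in [5] is stated for monic polynomials. It reduces to the problem above.

**Corollary 1** *Theorems 2, 3, 4 and 6 also hold for monic $f$ and $w_n=0$, provided that $w_0,w_1,w_{n-2},w_{n-1}>0$ and that $\Gamma$ contains a finite point.*

PROOF: Fix a finite point $\alpha_0\in\Gamma$. We can make it a root by changing $a_0,a_1$ if $|\alpha_0|\le1$, and $a_{n-2},a_{n-1}$ otherwise. In both cases the changes are at most $2^{O(m)}$. So the monic radius $\rho_0$ is at most some $B=2^{O(m)}$.

Solve the problem with the additional weight $w_n=2^{-b}$ and precision $L+1$. The radius can only decrease, so the solution satisfies
$$\|\delta\|\le(1+\epsilon)\rho_0+2^{-L-1}\le2B+1,$$
where $\epsilon=0$ except in Theorem 6. Hence $|\delta_n|\le2^{-b}(2B+1)$, which is at most $1/2$ for large $b$. By Cauchy's bound, the root $\alpha\in\Gamma$ of $f-\delta$ then has modulus at most $2^{O(m)}$, with a constant independent of $b$.

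The perturbation
$$\delta-\delta_nz^{n-2}(z-\alpha)(z-\bar\alpha)$$
is admissible and has degree less than $n$. It differs from $\delta$ only in the three highest coefficients, and by at most $2^{O(m)-b}$. A suitable $b=O(m)$ completes the proof. □

## 7 Conclusions and Future Directions

For a fixed piecewise rational curve, the Euclidean problem of [5] can be solved in time proportional to the size of its input and output, up to logarithmic factors. In every rational $l^p$-norm and in the $l^\infty$-norm it can be solved in polynomial time, and with factor $1+\epsilon$ in time nearly linear in the degree.

For real coefficients, $p\ne2$ and a general curve, we have not obtained a bound that is both nearly linear in $n$ and polynomial in $\log(1/\epsilon)$. The $l^\infty$-norm on the unit circle is the natural test case. It also remains to derandomize Theorem 5, and to determine the cost when the curve is part of the input. We have not implemented the algorithms.

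## 8 Appendix

### 8.1 Proof of Lemma 3

Suppose first that $\mathbb F=\mathbb C$ or that the arc is real. For $p>1$, use (3). For $p=1$, take $\delta=f(\alpha)\alpha^{-k}z^k$, where $k$ maximizes $w_k|\alpha|^k$ up to a sufficiently small error $2^{-O(m)}$. Comparison with the index $0$ gives $|\alpha|^k\ge2^{-2\tau-1}$, so the division is harmless.

Now let $\mathbb F=\mathbb R$ and let the arc be non-real. A residual of length $s$ in (4) can be removed exactly by changing $\delta_0$ and $\delta_1$ by at most $2s$ each. It therefore suffices to solve (4) approximately. If $|\mathbf v|\le2^{-b-\tau-2}$, we can start from $\delta=0$. So we may assume $|\mathbf v|\ge2^{-b-\tau-3}$; an approximate comparison establishes one of the two cases.

Put $\mathbf u=\mathbf v/|\mathbf v|$, let $\mathbf u^\perp$ be an orthogonal unit vector, and put $\theta_\lambda=\mathbf u+\lambda\mathbf u^\perp$. Let $\eta=2^{-b'}$, where $b'=O(m)$ is chosen last. The constants in the factors $2^{O(m)}$ below do not depend on $b'$.

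For $|\lambda|\le2^{O(m)}$, round the vector $(w_k\theta_\lambda\cdot\mathbf e_k)_k$ and apply the equality case of Hölder's inequality to it. In $\tilde O(nm)$ bit operations this gives a perturbation $\delta^\lambda$ of norm at most $1$ whose image $\mathbf z^\lambda=\sum_k\delta_k^\lambda\mathbf e_k$ satisfies
$$\theta_\lambda\cdot\mathbf z^\lambda\ge H(\alpha,\theta_\lambda)-\eta\ge|\mathbf v|/r(\alpha)-\eta . \tag{9}$$
The second inequality is (6).

We have $|\mathbf z^\lambda|\le2^{O(m)}$, and $H(\alpha,\theta_\lambda)\ge2^{-\tau}|\lambda|/3$ by (7). For a suitable $\Lambda=2^{O(m)}$, the first inequality of (9) therefore gives $\pm\mathbf u^\perp\cdot\mathbf z^{\pm\Lambda}\ge2^{-\tau}/4$.

Bisect $[-\Lambda,\Lambda]$ according to the sign of an $\eta$-approximation of $\mathbf u^\perp\cdot\mathbf z^\lambda$. After $O(m)$ steps we have two parameters at distance at most $\eta$, one with a nonpositive and one with a positive computed value. Take the convex combination of the two perturbations for which the computed values cancel. Its norm is at most $1$, and by (9) its image $\mathbf z$ satisfies
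$$|\mathbf u^\perp\cdot\mathbf z|\le\eta,\qquad\mathbf u\cdot\mathbf z\ge|\mathbf v|/r(\alpha)-2^{O(m)}\eta .$$
By (6) and (7), $|\mathbf v|/r(\alpha)\ge2^{-\tau}/3$. Multiplying the perturbation by $|\mathbf v|/(\mathbf u\cdot\mathbf z)$ thus gives norm at most $r(\alpha)+2^{O(m)}\eta$ and residual at most $2^{O(m)}\eta$. Removing the residual completes the proof. □

### 8.2 Proof of Theorem 4

By Lemma 3, it suffices to find on each arc a point at which $r$ is nearly minimal, together with the approximate value. Let $b$ be a sufficiently large multiple of $m$. The constants in the error terms $2^{O(m)-b}$ do not depend on this choice.

Let $\mathbb F=\mathbb R$ and $q<\infty$. The entries of $\mathbf v\circ\gamma$ and of $\mathbf e_k\circ\gamma$ are tame, by the argument of Theorem 3. On a real arc only the first entries are needed. Hence
$$H(\gamma(t),\theta)^q=\sum_{j=1}^R\phi_j(t)\,|\theta\cdot\mathbf g_j(t)|^q, \tag{10}$$
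where $\phi_j=1$ and the $\mathbf g_j$ are the vectors $w_k\mathbf e_k\circ\gamma$ with $w_k>0$. We use only that the $\phi_j$ and the entries of the $\mathbf g_j$ are tame.

First we approximate $|s|^q$ on $|s|\le2^b$, within $2^{-b}$, by an even piecewise polynomial $\pi(s)$. Put $\pi=0$ for $|s|\le2^{-b}$. On $(2^l,2^{l+1}]$, for $-b\le l<b$, expand $s^q$ about the midpoint. This is a binomial series in a variable of modulus at most $1/3$, so $O(b)$ terms with rounded coefficients suffice.

Next apply Lemma 2 to $\mathbf v\circ\gamma$, the $\phi_j$ and the $\mathbf g_j$. Fix one of the $K$ subintervals, and mark the approximants by a tilde. The function
$$\Psi(x,\theta)=\sum_j\tilde\phi_j(x)\,\pi\big(\theta\cdot\tilde{\mathbf g}_j(x)\big)$$
is within $2^{O(m)-b}$ of $H^q$. By (7) it is positive, and
$$\tilde r(x)=\sup_{\theta\in\Theta}|\theta\cdot\tilde{\mathbf v}(x)|\,\Psi(x,\theta)^{-1/q}$$
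is within $2^{O(m)-b}$ of $r(\gamma(t_i(x)))$.

For an interval $I$ and $\lambda\ge0$, the statement that $\tilde r\le\lambda$ somewhere on $I$ reads
$$\exists x\in I\ \ \forall\theta\in\Theta:\quad(\theta\cdot\tilde{\mathbf v}(x))^{2\mu}\le\lambda^{2\mu}\Psi(x,\theta)^{2\nu}. \tag{11}$$
On each sign pattern of the $O(Rm)$ polynomials $\theta\cdot\tilde{\mathbf g}_j(x)\pm2^l$, the function $\Psi$ is a single polynomial. There are only three variables. By Fact 3 we can list the patterns, write (11) as a first-order sentence, and decide it, all in $(Rm)^{O(1)}$ bit operations.

With $I=[-1,1]$, $O(m)$ bisection steps give a $\lambda$ for which (11) is true and $\lambda\le\inf\tilde r+2^{-b}$. Keeping (11) true, $O(m)$ further steps shrink $I$ to length $2^{-b}$. By the Lipschitz bound for $r\circ\gamma$, an end point of $I$ minimizes $r$ on this subinterval up to $2^{O(m)-b}$, and $\lambda$ approximates the value equally well. Since $K=O(n)$, the total cost is $n(Rm)^{O(1)}$.

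For $\mathbb F=\mathbb R$ and $q=\infty$, replace the inequality in (11) by
$$\bigvee_j\ (\theta\cdot\tilde{\mathbf v})^2\le\lambda^2(\theta\cdot\tilde{\mathbf g}_j)^2 .$$
For $\mathbb F=\mathbb C$ and $q=\infty$, omit $\theta$ and use $\bigvee_k\tilde N\le\lambda^2\tilde D_k$. Here $N=|f(\gamma)|^2$ and $D_k=w_k^2(\gamma\bar\gamma)^k$ are tame, and $k$ runs over the nonzero weights. Since $\max_kD_k\ge2^{-2\tau}$, the error in $r$ is at most $2^{O(m)-b/2}$. The other complex cases are Theorem 2.

Finally, let $\mathbb F=\mathbb R$, let $q<\infty$, and let $\Gamma$ be the imaginary axis. For $f$ and for its reversal, the non-real normal arcs can be taken as $\gamma(t)=\pm\mathbf it^\nu$. On them $\mathbf e_k=(\pm|\gamma|^k,0)^{tr}$ for even $k$, and $\mathbf e_k=(0,\pm|\gamma|^{k-1})^{tr}$ for odd $k$. Hence
$$H^q=|\theta_1|^q\sum_{k\text{ even}}w_k^qt^{\mu k}+|\theta_2|^q\sum_{k\text{ odd}}w_k^qt^{\mu(k-1)} .$$
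This is a representation (10) with two terms and tame coefficients, which gives the bound $n\,m^{O(1)}$. The real arcs are covered by Section 4. □

### 8.3 Proof of Theorem 5

If $\epsilon<1/n$, take $w'=w$. So assume $\epsilon\ge1/n$. Write $y_k=|\Im(\omega\alpha^k)|^q$. Let $\ell=O(\log n)$ be the least positive integer with $2^\ell>(\ell+1)(\ell n+1)$, and put $u=16\ell$.

*Step 1: relations among the exponents.* Say that a set $V\subset\{0,\dots,n\}$ *generates* $k$ if
$$k=\sum_{j\in V}c_jj,\qquad\sum_{j\in V}c_j=1,\qquad c_j\in\{-1,0,1\}.$$
Say that $U$ *covers* $k$ if both $\{j\in U:j<k\}$ and $\{j\in U:j>k\}$ generate $k$. Whether $k$ itself belongs to $U$ is irrelevant.

If $U$ covers $k$, then for all $\alpha$ and $\omega$,
$$y_k\le|U|^{q-1}\sum_{j\in U}y_j . \tag{12}$$
To see this, let $\psi$ and $\phi$ be arguments of $\omega$ and $\alpha$. A generating relation gives $\psi+k\phi=\sum_jc_j(\psi+j\phi)$, and thus
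$$|\sin(\psi+k\phi)|\le\sum_j|c_j|\,|\sin(\psi+j\phi)| .$$
Use the smaller indices if $|\alpha|\le1$, and the larger ones otherwise. Then $|\alpha|^k\le|\alpha|^j$ for every index used, so $y_k^{1/q}\le\sum_{j\in U}y_j^{1/q}$. Hölder's inequality gives (12).

Every set $U$ covers all but fewer than $2\ell$ of its own elements. Indeed, any $\ell$ indices have two distinct subsets with the same cardinality and the same sum, by the choice of $\ell$. Their difference is a nontrivial relation $\sum c_j=\sum c_jj=0$ with $c_j\in\{-1,0,1\}$. The largest index in this relation is generated by smaller ones, and the smallest by larger ones. So fewer than $\ell$ elements of $U$ can fail each of the two conditions.

*Step 2: finding terms of small influence.* Let $A$ be a set of more than $u$ indices. We find $A'\subset A$ with $|A'|\ge|A|/2$ such that
$$y_k\le\frac{4u^q}{|A|}\sum_{j\in A}y_j\qquad\text{for all }k\in A'\text{ and all }\alpha,\omega . \tag{13}$$

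Let $U$ be a uniformly random subset of $A$ of size $u$, and let $\pi_k$ be the probability that $U$ does not cover $k$. Choose $k\in A$ uniformly and independently of $U$. Given the set $U\cup\{k\}$, the index $k$ is uniformly distributed in it. By Step 1, the average of the $\pi_k$ is therefore at most $2\ell/u=1/8$. Hence $\pi_k\le1/4$ for at least half of the indices in $A$.

If $\pi_k\le3/4$, taking expectations in (12) gives
$$\tfrac14y_k\le u^{q-1}\,\mathbb E\sum_{j\in U}y_j=\frac{u^q}{|A|}\sum_{j\in A}y_j,$$
which is the inequality in (13).

Draw $O(\log n)$ independent sets $U$, and let $A'$ consist of the indices in $A$ covered by at least half of them. By Hoeffding's inequality, with probability at least $1-n^{-4}$ the set $A'$ contains every $k$ with $\pi_k\le1/4$ and no $k$ with $\pi_k>3/4$.

For one set $U$, all covered indices are found by dynamic programming. For each prefix and each suffix of the sorted set, tabulate the attainable pairs $(\sum c_j,\sum c_jj)$. There are $O(u)$ tables with $O(u^2n)$ entries each. So this step costs $\tilde O(n)$ bit operations.

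*Step 3: sampling.* Suppose that all weights indexed by $A$ lie in one interval $[2^j,2^{j+1})$. Put $Y_k=w_k^qy_k$ and $C=2^{q+2}u^q$. By (13),
$$|A'|\max_{k\in A'}Y_k\le C\sum_{k\in A}Y_k . \tag{14}$$

Consider the level sets $\{k\in A':Y_k>\lambda\}$ for all $\alpha$, $\omega$ and $\lambda\ge0$. They are determined by the signs of the polynomials $w_k^2\,\Im(\omega\alpha^k)^2-\xi$, where $\xi=\lambda^{2/q}$. These polynomials have five real variables and degree $O(n)$. By Fact 3 there are only $n^{O(1)}$ level sets.

Put $\epsilon'=\epsilon/(2C\log_2(n+1))$. Draw $S=O(\epsilon'^{-2}\log n)$ independent uniform elements of $A'$, and let $S_k$ count the occurrences of $k$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-4}$ every level set has sample frequency within $\epsilon'$ of its density in $A'$. Integrating over $0\le\lambda\le\max_{k\in A'}Y_k$ and using (14), we obtain, for all $\alpha$ and $\omega$,
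$$\left|\sum_{k\in A'}\frac{|A'|S_k}{S}Y_k-\sum_{k\in A'}Y_k\right|\le\epsilon'C\sum_{k\in A}Y_k . \tag{15}$$
For $k\in A'$, set $w_k'=w_k(|A'|S_k/S)^{1/q}$.

*Step 4: iteration.* Keep the zero weights and the weights at $0,1,n-1,n$. Divide the other indices into at most $\kappa$ classes, according to the interval $[2^j,2^{j+1})$ containing their weight. For each class $A$, perform Steps 2 and 3, replace $A$ by $A\setminus A'$, and repeat. When at most $u$ indices remain, keep their weights.

Each class needs at most $\log_2(n+1)$ rounds. By (15), the total error is at most $(\epsilon/2)T_w$. Since $S=O(\epsilon^{-2}\log^{2q+3}n)$, the number of nonzero weights is as claimed. These weights lie between $2^{-O(m)}$ and $2^{O(m)}$, so rounding them to $O(m)$ bits gives (8).

There are at most $n+1$ rounds altogether, because each removes an index. The failure probability is thus at most $2(n+1)n^{-4}<1/(2n)$. This leaves room for generating the uniform choices from random bits by truncated rejection sampling. Finally, the number of rounds is also $O(\kappa\log n)$, which gives the running time. □

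### 8.4 Proof of Theorem 6

The case $\mathbb F=\mathbb C$, $p>1$ is Theorem 2. In the other cases we replace $r$ by a function $r'$ that agrees with it up to a factor $1\pm O(\epsilon)$ on every arc. We minimize $r'$ up to $2^{-L-3}$, and apply Lemma 3 at the resulting point with the original norm and weights. Dividing $\epsilon$ by a constant beforehand gives the theorem.

Let $\mathbb F=\mathbb R$ and $p>1$. Take $w'$ from Theorem 5, and define $H'$ and $r'$ by (6) with these weights. For non-real $\alpha$,
$$\theta\cdot\mathbf e_k(\alpha)=\Im(\omega\alpha^k),\qquad\omega=\mathbf i\theta_1+\theta_2/\Im\alpha .$$
So (8) gives $(1-\epsilon)H^q\le H'^q\le(1+\epsilon)H^q$. The same holds for the reversed weights, because $\omega\alpha^k=(\omega\alpha^n)(1/\alpha)^{n-k}$. It extends to real $\alpha$ by continuity. Appendix 8.2 now minimizes $r'$ with $R=(m/\epsilon)^{O(1)}$.

Let $p=1$. Choose an even integer $s=O(\epsilon^{-1}\log n)$ with $(n+1)^{1/s}\le1+\epsilon$. Define $r'$ by using the $l^s$-norm in place of the maximum in the denominator of $r$. The two norms differ by a factor of at most $1+\epsilon$, and the Lipschitz bound $2^{O(m)}$ remains valid.

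For $\mathbb F=\mathbb R$, write $\mathbf e_k=(e_{k1},e_{k2})^{tr}$. The new denominator $H'$ satisfies
$$H'^s=\sum_{j=0}^s\binom sj\theta_1^{s-j}\theta_2^jM_j,\qquad M_j=\sum_kw_k^s\,e_{k1}^{s-j}e_{k2}^j .$$
Each $M_j$ is a polynomial in $\alpha,\bar\alpha$ of degree at most $sn$, with $|M_j|_1\le2^{O(sm)}$. Furthermore,
$$2^s(\mathbf i\,\Im\alpha)^jM_j=\sum_kw_k^s(\alpha^k+\bar\alpha^k)^{s-j}(\alpha^k-\bar\alpha^k)^j .$$
The right side is an integer combination of the $s+1$ values $W_s(\alpha^l\bar\alpha^{s-l})$, with coefficients of modulus at most $2^s$. Fact 1 evaluates these values, and the division by $(\Im\alpha)^j$ loses $O(s\log M)$ bits on the grid. On a real arc only $M_0$ is needed.

Thus the $M_j\circ\gamma$ satisfy (T1) and (T2) with $(sn,sm)$ in place of $(n,m)$, apart from a factor $O(s)$ in the cost. Also $H'^s\ge2^{-O(sm)}$ by (7). Lemma 2 therefore gives, on each subinterval, a polynomial $\Psi(x,\theta)$ of degree $O(sm)$ that approximates $H'^s$ with relative error $2^{-b}$. Run the bisections of Appendix 8.2 with the inequality $(\theta\cdot\tilde{\mathbf v})^s\le\lambda^s\Psi$.

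For $\mathbb F=\mathbb C$, use instead the inequality $|f(\gamma)|^s\le\lambda^sW_s(|\gamma|^s)$. The functions $|f(\gamma)|^s$ and $W_s(|\gamma|^s)\ge2^{-s\tau}$ are tame with the same parameters, and we approximate them within $2^{-sb}$. In both cases the cost is $n(sm)^{O(1)}=n(m/\epsilon)^{O(1)}$. □
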